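# The Hausdorff distance between the bivariate Schur concave copulas and the closed convex hull of all associative copulas is $\frac32-\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šeliga recently found a bivariate Schur concave copula at uniform distance $\frac32-\sqrt2$ from the closed convex hull of the associative copulas. Trutschnig and Úbeda-Flores then identified a second obstruction to membership in this hull and proved that the hull is topologically negligible in the Schur concave family. We show that the lower bound $\frac32-\sqrt2$ nevertheless cannot be improved: every bivariate Schur concave copula is within uniform distance $\frac32-\sqrt2$ of a convex combination of at most four ordinal sums of copies of the lower Fréchet–Hoeffding bound $W$. This determines the Hausdorff distance between the two families.

## 1. Introduction

Associative copulas are Schur concave, and the family $\mathcal C^{sc}$ of bivariate Schur concave copulas is closed and convex. It therefore contains the closed convex hull $\overline{\operatorname{convh}}(\mathcal C^{assoc})$ of the associative copulas. Durante asked whether the two families coincide [3, Problem 2.5].

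Šeliga [4] showed that they do not, and computed the distance of his counterexamples to the hull. The largest of these distances is
$$d:=\tfrac32-\sqrt2=0.08578\ldots$$
Trutschnig and Úbeda-Flores [5] obtained different counterexamples by bounding the mass that associative copulas assign to staircases, and showed that their main example has distance at least $\frac1{96}$ from the hull. They also proved that the hull is a $Z$-set in $\mathcal C^{sc}$ and that their obstruction and Šeliga's are independent. (We quote the results of [4] as they are reported in [5].)

All these results say that the hull is small. Since there are several obstructions, one might expect a copula violating more than one of them to be farther from the hull than $d$. We prove that this never happens: **the Hausdorff distance between $\mathcal C^{sc}$ and $\overline{\operatorname{convh}}(\mathcal C^{assoc})$ in the uniform metric equals $d$.** Moreover, four ordinal sums of copies of $W$ always suffice to come within distance $d$. The lower bound is Šeliga's, and our contribution is the matching upper bound. We are not aware of any earlier non-trivial upper bound.

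The approximation is built in two stages. Brouwer's theorem first selects weights for $W$ and one further ordinal sum. The remaining weight is then placed on ordinal sums whose blocks cover the places where the error is still too large.

Section 2 translates the problem into one about functions of intervals. Section 3 proves an upper envelope for these functions and carries out the second stage. Section 4 contains the first stage and the main results, and Section 5 concludes.

## 2. Notation and preliminaries

All copulas are bivariate; see [1] for background. We write $d_\infty$ for the uniform metric and $t_+=\max(t,0)$. A copula $C$ is *Schur concave* if it is symmetric and $C(x-r,y+r)\le C(x,y)$ whenever $0\le x-r\le x\le y\le y+r\le1$. It is *quasi-concave* if its upper level sets are convex.

Let $\mathbb T=\{(u,v):u,v\ge0,\ u+v\le1\}$. We identify $(u,v)\in\mathbb T$ with the interval $I=[x_I,y_I]=[u,1-v]$. For a function $F$ on $\mathbb T$ we accordingly write $F(u,v)$, $F(I)$ or $F[x_I,y_I]$, and we abbreviate $F[z,z]$ to $F(z)$.

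For a symmetric copula $C$ set
$$F_C(u,v)=u-C(u,1-v).$$
This is the mass that $C$ assigns to $[0,u]\times[1-v,1]$. The map $C\mapsto F_C$ is affine and preserves uniform distances. If $C$ is Schur concave, then $F_C(u+r,v+r)\le F_C(u,v)+r$. Hence $F=F_C$ has the following properties:

* **(F1)** $0\le F(u,v)\le\min(u,v)$, and $F$ is $2$-increasing and non-decreasing in $u$ and in $v$.
* **(F2)** $F(u',v')\le F(u,v)+\max(u'-u,\,v'-v,\,0)$.

We call such functions *admissible*.

For a closed set $Z$ with $\{0,1\}\subseteq Z\subseteq[0,1]$, let $O_Z$ be the ordinal sum with a copy of $W$ on each component of $[0,1]\setminus Z$. These copulas are associative, and we denote their family by $\mathcal O$. Directly from the definition,
$$F_{O_Z}(I)=T_Z(I):=\operatorname{dist}(I,Z).$$
Interchanging $u$ and $v$ preserves both admissibility and the family of all $T_Z$.

We use the following functions of a parameter $\alpha\in[2d,1-3d]$:
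$$\gamma=1-\alpha,\qquad\rho=\frac\gamma\alpha,\qquad\varphi=\frac d\gamma,\qquad b=\min\Big(2d,\frac d\alpha\Big),\qquad\varepsilon=(2d-\varphi)_+,\qquad\zeta=(2\gamma-1)\varepsilon .$$
Thus $b=\rho\varphi$ and $\varepsilon=\zeta=0$ for $\alpha\ge\frac12$, while $\varphi+\zeta\le\varphi+\varepsilon=b=2d$ for $\alpha\le\frac12$. Since $\frac12=(3+2\sqrt2)d$,
$$\delta_1:=\varphi+\frac{2d}\alpha-\frac12=\frac{d(\sqrt2\rho-1)^2}\rho\ge0,\qquad\delta_2:=2\varphi+\frac d\alpha-\frac12=\frac{d(\rho-\sqrt2)^2}\rho\ge0 .$$
The definitions give
$$\delta_1-\delta_2=(\rho-1)\varphi,\qquad\frac\alpha2+\alpha\delta_1=\varphi+d,\qquad\gamma\Big(\frac12-\frac d\alpha\Big)=2d-\gamma\delta_2.\tag{1}$$

**Lemma 2.1.** *We have $\rho>0.34$, $d<\varphi\le\frac13$ and $\varphi+b<\frac12$. Moreover:*

1. *$\delta_1\ge2(1+\rho)\zeta$.*
2. *$\zeta\le(\rho-1)d/6$ for $1\le\rho\le2$, and $\zeta\le\delta_2$ for $\rho\ge2$.*
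3. *$\frac12\varphi(1-\rho)^2\le\gamma\delta_2$ for $\rho\le1$.*

*Proof.* For $\alpha\ge\frac12$ we have $\alpha\gamma\ge3d(1-3d)>0.19$ and $\varphi+b=d/(\alpha\gamma)$. With this, the first assertions are immediate.

For $\rho\ge1$ we have $\zeta=d(\rho-1)^2/(\rho(1+\rho))$. Assertion 1 follows from $\sqrt2\rho-1\ge\sqrt2(\rho-1)$. Assertion 2 follows from $6(\rho-1)\le\rho(1+\rho)$ on $[1,2]$ and from $\big(\frac{\rho-\sqrt2}{\rho-1}\big)^2\ge(2-\sqrt2)^2>\frac13$ on $[2,\infty)$.

Finally, $\gamma\delta_2=\alpha\gamma\varphi(\sqrt2-\rho)^2$, and $\big(\frac{1-\rho}{\sqrt2-\rho}\big)^2<0.38$ on $[0.34,1]$. This gives assertion 3. ∎

## 3. Envelopes and completions

Throughout this section $F$ is admissible. The first lemma is an integrated form of the Markov kernel criterion for Schur concavity recalled in [5, Section 2]. It says that the rates at which $F$ can grow in the two coordinate directions from a given point add up to at most one.

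**Lemma 3.1.** *For every $(p,q)\in\mathbb T$ there are $\lambda,\mu\ge0$ with $\lambda+\mu=1$ such that, for all $I$,*
$$F(I)\le E(I):=F(p,q)+\mu\operatorname{dist}(I,p)+\lambda\operatorname{dist}(I,1-q).$$
*The function $E$ is convex and non-decreasing on $\mathbb T$, and $E(u,v)\le F(p,q)+\max(u-p,v-q,0)$.*

*Proof.* Let $\ell=1-p-q$. If $\ell=0$, apply (F2). Otherwise, for $s\in[0,\ell]$ set
$$f_1(s)=F(p+s,q)-F(p,q),\qquad f_2(s)=F(p,q+s)-F(p,q).$$
If $s+t+2h\le\ell$, then (F1) and (F2) give
$$f_1(s+h)-f_1(s)+f_2(t+h)-f_2(t)\le F(p+s+h,q+t+h)-F(p+s,q+t)\le h .$$
Hence $f_1'(s)+f_2'(t)\le1$ whenever $s+t<\ell$ and both derivatives exist. Both functions are Lipschitz, so for all $s,t\in(0,\ell)$,
$$\frac{f_1(s)}s+\frac{f_2(t)}t=\int_0^1\big(f_1'(rs)+f_2'((1-r)t)\big)\,dr\le1 .$$

Take $\mu=\sup_s f_1(s)/s$ and $\lambda=1-\mu$. For $s\ge t\ge0$, property (F2) gives
$$F(p+s,q+t)-F(p,q)\le t+f_1(s-t)\le\mu s+\lambda t,$$
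and the case $t\ge s$ is symmetric. This proves $F\le E$ on subintervals of $[p,1-q]$. If $I$ meets $[p,1-q]$, pass to the intersection. If it does not, apply (F2) to $I$ and the nearest endpoint of $[p,1-q]$. The stated properties of $E$ are immediate. ∎

Call a function $G$ *of slope $\beta$* if $G[x-r,y+r]=G[x,y]-\beta r$.

**Lemma 3.2.** *Let $G$ be of slope $\beta\in[0,1]$ on the subintervals of $[a_1,a_2]$. Let $V\subseteq(a_1,a_2)$ be an open set containing every such subinterval $I$ with $F(I)>G(I)+d$, and set $H=G+(1-\beta)T_{[0,1]\setminus V}$.*

*Then $H\ge F-d$ on the subintervals of $[a_1,a_2]$. If $H(z)\le F(z)+d$ for all $z\in V$, then $H\le F+d$ on all intervals contained in $V$.*

*Proof.* On intervals not contained in $V$ we have $H=G\ge F-d$. On the closure of each component of $V$ the function $H$ has slope one. By (F2), $F-H$ therefore does not decrease when an interval is enlarged symmetrically within this closure. For the first claim, enlarge the interval until it meets the complement of $V$. For the second, shrink it to its midpoint. ∎

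We now introduce the first stage of the approximation. For $\omega\in[0,1]$ let
$$\begin{aligned}B(u,v)&=\alpha(1-\omega)\min(u,v)+\alpha\omega\min(u,v-b),\\ B^+&=\alpha(1-\omega)\,T_{\{0,1\}}+\alpha\omega\,T_{\{0\}\cup[1-b,1]},\end{aligned}$$
and put $k=\omega b/\rho\in[0,\varphi]$. The function $B$ has slope $\alpha$. We have $B\le B^+$, with equality for $v\ge b$. Moreover,
$$B(u,v)\ge\alpha\min(u,v-b),\qquad B(u,v)\ge\alpha\min(u,v)-\gamma k,\tag{2}$$
with equality in the second inequality for $u\ge v$.

Call an interval *bad* if $F(I)>B(I)+d$. Let $V$ be the union of all bad intervals, and call the points outside $V$ *good*. The set $V$ is open, and $0$ and $1$ are good by (2).

Set $\delta=\delta_1$ for $\alpha\ge\frac12$ and $\delta=6d-\frac12=(3-2\sqrt2)d$ for $\alpha\le\frac12$. Define
$$\eta=\min\Big\{\frac k2,\ \delta+\frac{(1-\rho)_+k}2,\ \frac12-\varphi-b\Big\},\qquad\xi=\max\{\eta,\,k-\delta\},$$
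and let $z_L=\frac12+\eta$ and $z_R=\frac12+\xi$. These numbers depend continuously on $(\alpha,\omega)$, and $0\le\eta\le\xi\le k$. For $\alpha\le\frac12$ we have $\eta=\min(k/2,\delta)$ and $\eta+\xi=k$.

**Proposition 3.3.** *Suppose that $B^+\le F+d$ and that $z_L$ and $z_R$ are good. If $\alpha\le\frac12$, suppose in addition that*
$$(F-B)[x,y]\le d+\tfrac12(z_L-y)\quad\text{whenever }y\le z_L,\ x\le2d,\tag{L}$$
$$(F-B)[x,y]\le d+\tfrac12(x-z_R)\quad\text{whenever }x\ge z_R,\ 1-y\le2d-k.\tag{R}$$
*Then $F$ is within uniform distance $d$ of a convex combination of at most four functions $T_Z$.*

*Proof.* We construct closed sets $Z_1,Z_2\supseteq\{0,z_L,z_R,1\}$ such that
$$R=\min(\gamma,\tfrac12)\,T_{Z_1}+(\gamma-\tfrac12)_+\,T_{Z_2}$$
satisfies
$$|B+R-F|\le d,\qquad R(u,v)\le\gamma(b-\varphi+k)_+\ \text{ for }v\le b.\tag{3}$$

This suffices. For $v\le b$, the second inequality gives
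$$B^++R\le\alpha b-\gamma k+\gamma(b-\varphi+k)_+\le\max(\alpha b,\,b-d)\le d.$$
Hence $|B^++R-F|\le d$ everywhere.

Intervals containing $z_L$ or $z_R$ satisfy (3) automatically. We may therefore choose $Z_1,Z_2$ separately in $[0,z_L]$, $[z_L,z_R]$ and $[z_R,1]$. Except in Step 3, we take both to be the complement of $V$. By Lemma 3.2, the first inequality in (3) then reduces to $(B+R)(z)\le F(z)+d$ for $z\in V$. The second holds because, by (2) and (F1), every bad interval has $v>\varphi-k$.

**(Step 1) Short components.** Let $(a_1,a_2)$ be a component of $V$ of length at most $2b$, and let $z\in(a_1,a_2)$. Since $z$ lies in a bad interval, $F(z)>B[a_1,a_2]+d$. On the other hand,
$$\begin{aligned}(B+R)(z)-B[a_1,a_2]&\le\alpha\max(z-a_1,a_2-z)+\gamma\min(z-a_1,a_2-z)\\&\le2b\max(\alpha,\tfrac12)=2d .\end{aligned}$$
So the required inequality holds on such components.

This settles $[z_L,z_R]$, because $\xi-\eta\le2b$. Indeed, $k\le2b$ if $\rho\ge\frac12$. If $\rho<\frac12$, then $k\le b/\rho\le3b$, and hence
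$$k-\delta-\eta\le\max\big\{\tfrac12(1+\rho)k,\ k-b\big\}\le2b.$$

**(Step 2) The outer parts for $\alpha>\frac12$.** Components of $V$ in $[z_R,1]$ have length at most $1-z_R-\varphi+k\le2b$, so Step 1 applies.

Bad intervals in $[0,z_L]$ have $v\ge\varphi+b$, and so $F>\varphi$ on them by (2) and (F1). For $z\in V\cap[0,z_L]$, use $\alpha\min(z,s-z)-\gamma z\le(\alpha-\gamma)s/2$ with $s=1$ and $s=1-b$. Together with (1) this gives
$$B(z)+\gamma(z_L-z)\le\frac\alpha2+\gamma\Big(\eta-\frac{(1-\rho)k}2\Big)\le\frac\alpha2+\alpha\delta_1=\varphi+d<F(z)+d .$$

**(Step 3) The outer parts for $\alpha\le\frac12$.** On $[z_R,1]$ we change coordinates by $x\mapsto1-x+k$ and add $k$ to both $F$ and $B$. The two outer parts can then be treated together.

Each part has a left endpoint at most $k\le a:=4\alpha d\le\varphi$ and a right endpoint $z_*\le6d$. On its subintervals (F2) holds, and
$$0\le F[x,y]\le x,\qquad\alpha\min(x,4d-\varphi)\le B[x,y]\le\alpha x .\tag{4}$$
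For the left part this uses $v-b\ge1-8d\ge4d-\varphi$. Also, $(F-B)[x,y]\le d+\frac12(z_*-y)$ whenever $x\le2d$.

Write $L=F-B-d$. By (4), $L(I)\ge0$ implies $x_I\ge F(I)\ge\varphi$. If all components of $V$ in this part have length at most $2b=4d$, Step 1 applies. Otherwise $[2d,\varphi+4d]\subseteq V$, which we now assume.

Let $z'\le z_*$ be the largest among the following numbers:

* $y_I$, where $L(I)\ge0$;
* $y_I+2L(I)$, where $L(I)\ge0$ and $x_I\le2d$.

Let $Z_1$ be the complement of $(a,z')$, and set $G=B+\frac12T_{Z_1}$. We claim that $G\le F+d$.

Only intervals $J=[x,y]\subseteq(a,z')$ need to be considered. For them it suffices to show
$$F(J)\ge g:=\alpha x+\tfrac12\min(x-a,\,z'-y)-d .$$
If $x\le2d$, then $g\le0$, so let $x\ge2d$. Then $g\le x-2d$. Since $z'-y\le6d-x$, maximizing over $x$ also gives $g\le2d(\alpha+\frac12)^2\le\varphi$. The last inequality is AM–GM applied to $2\gamma,\ \alpha+\frac12,\ \alpha+\frac12$. By (F2), it is enough to find an interval $I$ with $L(I)\ge0$ and
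$$F(I)-(x_I-x)\ge g,\qquad F(I)-(y-y_I)\ge g .\tag{5}$$

*Suppose first that $x\le\varphi+4d$.* The point $x'=\max(x,\,y-\varphi+g)$ lies in $[2d,\varphi+4d]$, because
$$y-\varphi+g\le\alpha x+5d-\varphi\le4\alpha d+4d.$$
Choose a bad interval $I$ containing $x'$. The second inequality in (5) is clear, and so is the first if $x_I\le x$. Otherwise $x'=y-\varphi+g$, and (4) gives
$$F(I)-(x_I-x)\ge\alpha\min(x',4d-\varphi)+d-x'+x .$$
If $x'\le4d-\varphi$, then $\gamma x'\le3d$, so the right side is at least $x-2d\ge g$. If $x'\ge4d-\varphi$, it is at least $g$ because
$$g+x'-x=2g+y-x-\varphi\le(2\alpha-1)x+4d-\varphi\le\alpha(4d-\varphi)+d .$$

*Now suppose that $x\ge\varphi+4d$.* Choose an interval $I$ that defines $z'$.

If $z'=y_I+2L(I)$ with $x_I\le2d$, only the second inequality in (5) needs proof. Since $L(I)\le\gamma x_I-d$,
$$F(I)-(y-y_I)=\alpha x_I+d-L(I)+z'-y\ge4\alpha d+z'-y .$$
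This is at least $g$, because $\alpha x-d\le6\alpha d-d\le4\alpha d$.

If $z'=y_I$, only the first inequality in (5) needs proof, and only when $x_I>x$. With $r=6d-x\le2d-\varphi$ we get
$$\begin{aligned}F(I)-(x_I-x)-g&\ge\alpha(4d-\varphi)+d-r-\big(\alpha x+\tfrac r2-d\big)\\&=(2-\alpha)(2d-\varphi)-(\tfrac32-\alpha)r\ge0 .\end{aligned}$$
This proves the claim.

Let $V'$ be the union of the intervals in this part on which $F>G+d$, and let $Z_2$ be its complement. A bad interval with $x_I\le2d$ satisfies both $L(I)\le\gamma x_I-d\le\frac12(x_I-a)$ and $L(I)\le\frac12(z'-y_I)$. Therefore $V'\subseteq(2d,z')$. For $z\in V'$, (4) gives $F(z)>2\alpha d+d$, whereas
$$(B+R)(z)\le\alpha z+\tfrac12(6d-z)+(\tfrac12-\alpha)(z-2d)=2\alpha d+2d .$$
Lemma 3.2, applied to $G$ on $[a,z']$ with $\beta=\alpha+\frac12$, gives the first inequality in (3).

Intervals with $v\le b$ do not occur in the left part. In the right part they have $x\le2d+k$ in the new coordinates. For them
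$$R\le\tfrac12(2d+k-a)+(\gamma-\tfrac12)k=\gamma(b-\varphi+k),$$
which is the second inequality in (3). ∎

## 4. Main results

We begin with Šeliga's example. The short argument is included for completeness.

**Example 4.1** (Šeliga [4]). Let $A$ be a quasi-concave copula, $c=A(\frac12,\frac12)$ and $t\in[0,\frac12]$. The point $(t+(1-2t)c,\,1-t)$ lies on the segment from $(\frac12,\frac12)$ to $(c,1)$, so $A\ge c$ there. Since $A$ is $1$-Lipschitz in each variable,
$$A(t,1-t)\ge2t\,A(\tfrac12,\tfrac12).\tag{6}$$
Archimedean copulas are quasi-concave because their generators are convex, and they are dense in $\mathcal C^{assoc}$ [2]. Hence (6) holds throughout $\overline{\operatorname{convh}}(\mathcal C^{assoc})$.

Let $t=(\sqrt2-1)/2$, and let $C$ be the shuffle of $M$ given by $x\mapsto1-x$ on $[0,t]\cup[1-t,1]$ and $x\mapsto x$ elsewhere. It is Schur concave, since $F_C(u,v)=\min(u,v,t)$. We have $C(t,1-t)=0$ and $C(\frac12,\frac12)=\frac12-t$. Thus every copula $A$ satisfying (6) obeys
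$$d_\infty(A,C)\ge\frac{t(1-2t)}{1+2t}=d .$$

For the upper bound we must find $(\alpha,\omega)$ satisfying the hypotheses of Proposition 3.3. In the next three lemmas $F$ is admissible with $F(\frac12)<\frac13$.

Let $\alpha_0$ be the largest $\alpha\le1-3d$ such that $\alpha\min(u,v)\le F+d$ on $\mathbb T$. Clearly $\alpha_0\ge2d$. Write $v_L=1-z_L\ge\varphi+b$, and consider the subsets
$$S_1=\{u\le v-\omega b,\ \ \varphi+b\le v\le v_L\},\qquad S_2=\{u\le2d,\ \ v\ge v_L\}$$
of $\mathbb T$. Since $v_L-b\ge2d$, we have $B=\alpha u$ on $S_2$. Define the continuous functions
$$\Phi_1(\alpha,\omega)=\max_{S_1\cup S_2}\big(F-B-d-\tfrac12(v-v_L)_+\big),\qquad\Phi_2(\alpha,\omega)=\max_{\mathbb T}\,(B^+-F-d).$$

Suppose that $\Phi_1\ge0$, that $P=(u,v)$ is a maximizer, and that $t=(v-v_L)_+$. Then (2) and $F(P)\le u$ give
$$u\ge F(P)\ge\varphi+\frac t{2\gamma},\qquad t\le2\gamma\varepsilon .\tag{7}$$
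In particular, $P\notin S_2$ if $\alpha>\frac12$. It also follows that $\Phi_1(1-3d,\cdot)<0$, since for this value of $\alpha$ we have $\varphi=\frac13>F(\frac12)$.

**Lemma 4.2.** *If $\Phi_1(\alpha_0,0)>0$, then there are $\alpha\in[\alpha_0,1-3d]$ and $\omega\in(0,1]$ with $\Phi_1(\alpha,\omega)=\Phi_2(\alpha,\omega)=0$.*

*Proof.* We first show that, for $\omega\in\{0,1\}$,
$$\Phi_1(\alpha,\omega)\ge0\ \Longrightarrow\ \Phi_2(\alpha,1)\le0,\tag{8}$$
and that the same implication holds with both inequalities strict.

For these $\omega$ a maximizer $P=(u,v)$ has $B(P)=\alpha u$. By (7), (1) and $\delta_1,\delta_2\ge0$,
$$F(P)\ge\varphi\ge\frac\alpha2-d,\qquad u-F(P)\le\frac\gamma2-d\le\frac d\alpha,\qquad v-F(P)\le\frac12-\varphi+\zeta\le b+\frac d\alpha .$$
Let $(u',v')\in\mathbb T$ and $s=\min(u',v'-b)$. If $s<d/\alpha$, then $\alpha s_+<d$. Otherwise (F2) gives
$$F(u',v')\ge\min\big(F(P),\,s-d/\alpha\big)\ge\alpha s-d.$$
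This proves (8). If $\Phi_1>0$, all three estimates for $P$ are strict, and so is the conclusion.

Consider the map that sends $(\alpha,\omega)$ to the point of $[\alpha_0,1-3d]\times[0,1]$ nearest to $(\alpha+\Phi_1,\,\omega+\Phi_2)$. By Brouwer's theorem it has a fixed point $(\alpha,\omega)$ in this rectangle.

The strict form of (8) gives $\Phi_2(\alpha_0,1)<0$. Since $B^+$ is affine in $\omega$, it follows that $\Phi_2(\alpha_0,\omega')<0$ for all $\omega'>0$. So $\alpha=\alpha_0$ would force $\omega=0$, which contradicts $\Phi_1(\alpha_0,0)>0$. Also $\alpha\ne1-3d$, because $\Phi_1<0$ there. Hence $\Phi_1=0$.

As $\alpha>\alpha_0$, we have $\Phi_2(\alpha,0)>0$. Therefore $\omega>0$ and $\Phi_2\ge0$. Finally, $\Phi_2>0$ would force $\omega=1$, contradicting (8). ∎

Fix $(\alpha,\omega)$ as in Lemma 4.2, and choose $(p,q)\in\mathbb T$ with $B^+(p,q)=F(p,q)+d$. The value of $B^+$ is unchanged if $p>q$ is lowered to $q$, or if $q>p+b$ is lowered to $p+b$. So we may assume $q=p+\tau b$ with $\tau\in[0,1]$. Since $B^+(p,q)\ge d$, we have $p\ge d/\alpha\ge b$, and hence $B^+(p,q)=B(p,q)$.

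Put
$$\theta=F(p,q),\qquad m=(1-\omega)p+\omega q,\qquad w=\varphi-\theta,\qquad n=w-k .$$
Then
$$p=m-\omega\tau b,\qquad q=m+(1-\omega)\tau b,\qquad\theta=\alpha(m-\omega b)-d,\qquad m-\theta\ge b':=(1+\omega)b .\tag{9}$$
Since $\omega>0$, we have $\theta+d<\alpha/2$, so $w>0$ by (1).

Let $E,\lambda,\mu$ be given by Lemma 3.1 at $(p,q)$. For $m\le t\le\frac12$,
$$E(t-\omega b,t)\le\theta+t-m<B(t-\omega b,t)+d .\tag{10}$$
The first inequality follows from (9) and the last assertion of Lemma 3.1. For the second, $m\ge d/\alpha+\omega b$ and (1) give
$$\begin{aligned}\theta+t-m-B(t-\omega b,t)&=-d+\gamma(t-m)+\alpha\omega(1-\omega)b\\&\le d-\gamma\delta_2+\alpha b\,\omega(1-\rho-\omega).\end{aligned}$$
The last summand is negative if $\rho\ge1$. If $\rho<1$, it is at most $d(1-\rho)^2/4<\gamma\delta_2$ by Lemma 2.1.

The next lemma is the central estimate. The equality $\Phi_1=0$ forces $\lambda$ to be large. This leaves so little for $\mu$ that $F$ stays small on long intervals containing $z_R$.

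**Lemma 4.3.** *In the situation just described,*
$$\lambda\ge\frac1{2-\omega},\qquad\lambda(1-q-z_R)\ge\zeta,\qquad E(z_R,\varphi-k)\le\varphi-k .$$

*Proof.* **(Step 1) Locating a large value of $E$.** We show that one of the following holds:

* (a) $E(\varphi,v_L)\ge\varphi$;
* (b) $\alpha<\frac12$ and $E(2d,\,v_L+2\gamma\varepsilon)\ge2d$.

Let $P$ be a maximizer in the definition of $\Phi_1$. If $P\in S_1$, then by (7) the convex function $E-B$ is at least $d$ at some vertex of the polygon $S_1\cap\{u\ge\varphi\}$. Consider the vertices $(t-\omega b,t)$ with $t\in\{\varphi+b,v_L\}$. They are excluded by (10) if $t\ge m$, and by $E=\theta<\varphi\le B+d$ if $t<m$. The remaining vertices are $(\varphi,\varphi+b)$ and $(\varphi,v_L)$. There $B+d=\varphi$, which gives (a).

If $P\in S_2$, then $\alpha\le\frac12$. By (7), the convex function $t\mapsto E(2d,v_L+t)-\varphi-t/(2\gamma)$ is non-negative at an endpoint of $[0,2\gamma\varepsilon]$. Since $\varphi\le2d\le p$, this gives (a) or (b).

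**(Step 2) Bounding $\mu/\lambda$.** Using (1) and (9), set
$$e_1=v_L-m-w=\rho n-\delta_1-\eta,\qquad e_2=z_R-m-n=e_1+\eta+\xi+k,$$
$$\Lambda=v_L-q=w+e_1-(1-\omega)\tau b,\qquad U=\min(w,\,p-\theta)>0 .$$
We have
$$e_1+\omega b=\rho w-\delta_1-\eta=w-\delta_2-\eta-(\rho-1)\theta .\tag{11}$$
The first expression for $\rho\le1$, and the second for $\rho\ge1$, show that $e_1+\zeta\le(1-\omega)b$. Consequently
$$\Lambda-w\le(1-\tau)e_1,\qquad\Lambda-w+\zeta\le(1-\tau)(e_1+\zeta).\tag{12}$$

In case (a) we have $\Lambda>0$, since otherwise $E(\varphi,v_L)\le\theta+(\varphi-p)_+<\varphi$. Thus (a) reads $\lambda\Lambda+\mu(\varphi-p)_+\ge w$, that is,
$$\mu U\le\lambda(\Lambda-w).\tag{13}$$
In particular $\lambda>0$ and $\Lambda\ge w$.

In case (b) put $e'=\Lambda-w+\zeta$ and $\ell=1-p-q\ge2\Lambda$. Then (b) implies $\Lambda+2\gamma\varepsilon>0$ and reads
$$\mu\min(\Lambda+2\gamma\varepsilon,\,\ell)\le e'.$$
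So $e'\ge0$. Since $\Lambda+2\gamma\varepsilon=e'+w+\varepsilon$ and $\ell\ge e'+2w-2\zeta$, we obtain
$$\mu\min(w+\varepsilon,\,2w-2\zeta)\le\lambda e',\qquad\mu\Lambda\le e' .\tag{14}$$

In both cases $e_1+\zeta\ge0$. Hence $\rho n\ge\delta_1-\zeta$, and Lemma 2.1 gives $w\ge n\ge2\zeta$.

The second assertion of the lemma now follows from $1-q-z_R\ge\Lambda-k$. If $\alpha>\frac12$, then $\Lambda-k\ge n\ge0=\zeta$. If $\alpha\le\frac12$, then $p\ge\varphi$, so in both cases $\lambda\Lambda\ge w-\zeta$ and $\lambda(\Lambda-k)\ge n-\zeta\ge\zeta$.

Call the situation *exceptional* if $\rho>1$ and
$$\delta_2+(\rho-1)(\theta+k/2)<\zeta.$$
By Lemma 2.1 we then have $\rho<2$ and $\theta+k/2<d/6<\delta$. It follows that $\eta=k/2$, that $w\ge\frac43d\ge\varepsilon+2\zeta$, and that $\zeta\le\varepsilon/3$. Moreover, by (11),
$$e_1\ge w-\zeta-2k\ge w-\tfrac56d\ge w/3.$$
Thus $(e_1+\zeta)/(w+\varepsilon)\le e_1/w$ in the exceptional situation.

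Let $e=e_1$ in the exceptional situation and $e=e_1+\zeta$ otherwise. Then $e\ge0$, and
$$\frac\mu\lambda\le\frac{(1-\tau)e}U,\qquad e+\omega b\le\min(w,b)\le U.\tag{15}$$
The first inequality combines (12)–(14). The second follows from (11). Here we use that $\zeta\le\delta_2+\eta+(\rho-1)\theta$ in the non-exceptional situation with $\rho>1$. This holds by Lemma 2.1 if $\rho\ge2$ or $\eta=\delta$, and by non-exceptionality if $\rho\le2$ and $\eta=k/2$.

By (15), $e\le(1-\omega)U$. So $\mu/\lambda\le1-\omega$, which is the first assertion of the lemma.

**(Step 3) A product inequality.** Let $U_0=\min(w,b')$ and $N=\min(n,b')$. We claim that
$$e\le N,\qquad e\,e_2\le U_0N .\tag{16}$$

*Let $\alpha\le\frac12$.* Then $U_0=w$, $N=n$ and $e_2\le e+2k$. Put
$$D=n-e=\delta_2+\eta+(\rho-1)(\theta+k)-(e-e_1),\qquad D_0=\frac{kn}{2n+k}\le\frac k2 .$$
It suffices to prove $D\ge D_0$, because then
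$$e(e+2k)\le(n-D_0)(n-D_0+2k)\le n(n+k)=nw.$$
If $\eta=k/2$, then $D\ge k/2$ by the definition of $e$. If $\rho\ge2$, then $D\ge k$.

There remains the case $\eta=\delta$ and $1\le\rho\le2$. Let $j=k/d\in[0,2]$. By convexity, $\frac1\rho+\frac2{1+\rho}\le2-\frac56(\rho-1)$ on $[1,2]$. Hence
$$\frac Dd\ge6-4\sqrt2+(\rho-1)\Big(j+1-\frac1\rho-\frac2{1+\rho}\Big)\ge6-4\sqrt2-\frac3{10}(1-j)_+^2 .$$
Since $n\le2d-k$, we have $D_0/d\le j(2-j)/(4-j)$. This is at most $6-4\sqrt2$ on $[0,2]$, and at most $\frac13-\frac13(1-j)^2$ on $[0,1]$. As $\frac13<6-4\sqrt2$, we get $D\ge D_0$.

*Let $\alpha>\frac12$.* Then $e=e_1\le\rho n\le b-\rho k$, so $e\le N$. Also $b'=b+\rho k$ and $e\le e_2\le\rho n+2k$. It suffices to prove the following three bounds.

First, $ee_2\le nb'$. Indeed, $\rho k\le b$ gives $\rho e_2\le\rho b+(2-\rho)\rho k\le b'$.

Second, $ee_2\le b'^2$ if $n\ge b'$. In this case $k\le\varphi(1-\rho)/(1+\rho)$. Since $(1-2\rho)(1-\rho)\le(1-\sqrt2\rho)^2$, it follows that $(1-2\rho)k\le\delta_1$. Therefore
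$$e+e_2\le2(b-\rho k)-2\delta_1+2k\le2b',$$
and AM–GM applies.

Third, $ee_2\le nw=n(n+k)$. If $\xi=\eta$, then
$$ee_2\le(n-\eta)(n+\eta+k)\le n(n+k).$$
Otherwise $e_2=\rho n+2k-2\delta_1$. If $\rho\le\frac12$ or $\rho k\le2\delta_1$, then $e_2\le\rho n+k/\rho$, and the bound follows from $e\le\rho n$.

So let $\rho>\frac12$ and $\rho k>2\delta_1$. Then $\eta=\delta_1+(1-\rho)k/2$; the third term in the definition of $\eta$ is not smaller because $\frac52(\varphi+b)\le\frac{45}4d<1$. Next,
$$\frac{2\delta_1}\varphi=\frac{2(\sqrt2\rho-1)^2}{1+\rho}\ge\frac34\Big(\rho-\frac45\Big)_+,$$
since $\frac{13}4\rho^2-(4\sqrt2+\frac3{20})\rho+\frac{13}5$ has negative discriminant. Use $\varphi\ge n+k$ and put $\sigma=\max(\rho,\frac45)$. We obtain $e\le rn-sk$ and $e_2\le rn+s'k$, where
$$r=\frac\sigma4+\frac35,\qquad s=\frac\sigma4-\frac1{10},\qquad s'=\frac{13}5-\frac{3\sigma}4 .$$
Hence
$$n(n+k)-ee_2\ge(1-r^2)n^2+ss'k^2-\big(r(s'-s)-1\big)nk .$$
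On $[\frac45,1]$ the function $r(s'-s)-1$ of $\sigma$ is decreasing, so it is at most $0.52$. The function $(1-r^2)ss'$ is log-concave and at least $0.072$ at both endpoints. Since $4\cdot0.072>0.52^2$, the right side is non-negative. This proves (16).

**(Step 4) Conclusion.** By (9) and (15),
$$U\ge\min(w,\,b'-\tau\omega b)\ge(1-\tau)U_0+\tau\omega b.$$
Together with (15) and (16) this gives
$$\frac\mu\lambda(z_R-p-n)=\frac\mu\lambda(e_2+\tau\omega b)\le\frac{(1-\tau)U_0N+\tau\omega bN}U\le N\le\min(n,\,q-\theta).$$
Since $p\le z_R\le1-q$, we conclude that
$$E(z_R,\varphi-k)=\theta+\mu(z_R-p)+\lambda(\varphi-k-q)_+\le\theta+n=\varphi-k.\qquad∎$$

**Lemma 4.4.** *The pair $(\alpha,\omega)$ of Lemma 4.2 satisfies all hypotheses of Proposition 3.3.*

*Proof.* The equalities $\Phi_2=0$ and $\Phi_1=0$ give $B^+\le F+d$ and (L).

Let $z\in\{z_L,z_R\}$, and let $(u,v)$ be an interval containing $z$, so that $u\le z$ and $v\le1-z$. We show that it is not bad. Put $v_0=\max(q,\varphi-k)\le1-z_R$. By Lemma 4.3,
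$$E(z,v_0)\le E(z_R,v_0)=E(z_R,\varphi-k)\le\varphi-k.$$

*If $v\le v_0$*, then $F\le\varphi-k$. So (2) gives $F-B\le\gamma(F+k)\le d$.

*If $v\ge v_0$ and $u\le v-\omega b$*, there are two possibilities. For $v\ge\varphi+b$ the interval belongs to $S_1$, and $\Phi_1=0$ applies. For $v<\varphi+b$, (10) and (9) give $F\le\theta+v-m\le v-b<\varphi$. Then $B\ge\alpha F$ by (2), and so $F-B\le d$.

*The remaining intervals* form a quadrilateral, and it suffices to check that the convex function $E-B$ is at most $d$ at its vertices. At $(v_0-\omega b,v_0)$ and $(1-z-\omega b,1-z)$ this is (10). At $(z,v_0)$ we have $E\le\varphi-k\le B+d$. At the last vertex $(z,1-z)$,
$$E-B=-d+\gamma\big(\tfrac12-m\big)+(1+\alpha-2\lambda)\big(z-\tfrac12\big)+(\omega-\lambda)\tau b .$$
Lemma 4.3 gives $\lambda\ge\omega$ and $2\lambda-1\ge\omega/2$. Also $0\le z-\frac12\le k$, $m\ge d/\alpha+\rho k$ and $\alpha-\gamma\rho=1-\rho$. Therefore, by (1),
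$$E-B\le d-\gamma\delta_2+\big(1-\rho-\tfrac\omega2\big)_+k .$$
The last term vanishes for $\rho\ge1$. For $\rho<1$ we have $k=\omega\varphi$, so it is at most $\frac12\varphi(1-\rho)^2\le\gamma\delta_2$. Hence $z_L$ and $z_R$ are good.

It remains to verify (R). Let $\alpha\le\frac12$, let $u=z_R+r$ with $r\ge0$, and let $v\le2d-k$, so that $v\le q$. Lemma 4.3 and $\mu\le\frac12$ give
$$E(u,v)-\varphi+k\le\mu r+\lambda\big(r-(1-q-z_R)\big)_+\le\max(r/2,\,r-\zeta).$$
Moreover $F(u,v)-\varphi+k\le\varepsilon$, since $F\le v$. Use the first bound for $r\le2\gamma\varepsilon$ and the second for $r\ge2\gamma\varepsilon$. In both cases $F-\varphi+k\le r/(2\gamma)$. By (2),
$$F-B-d\le\gamma(F-\varphi+k)\le r/2.\qquad∎$$

**Theorem 4.5.** *For every bivariate Schur concave copula $C$ there is a convex combination $A$ of at most four elements of $\mathcal O$ with*
$$d_\infty(A,C)\le\tfrac32-\sqrt2.$$
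*Consequently, the Hausdorff distance between $\mathcal C^{sc}$ and $\overline{\operatorname{convh}}(\mathcal C^{assoc})$ with respect to $d_\infty$ equals $\frac32-\sqrt2$.*

*Proof.* Let $F=F_C$. If $F(\frac12)\ge\frac13$, then (F1) and (F2) give
$$\min(u,v)-\tfrac16\le F\le\min(u,v).$$
Since $\frac16<2d$, the function $(\min(u,v)-d)_+=T_{[0,d]\cup[1-d,1]}$ is within distance $d$ of $F$.

Let $F(\frac12)<\frac13$. Suppose that $\Phi_1(\alpha_0,0)\le0$ holds both for $F$ and for its mirror image $F(v,u)$, which has the same $\alpha_0$. For $(\alpha,\omega)=(\alpha_0,0)$ we have $z_L=z_R=\frac12$. This point is good, because
$$F(u,v)\le F(u,\tfrac12)\le\alpha_0u+d\qquad\text{for }u\le v\le\tfrac12,$$
and symmetrically for $v\le u\le\frac12$. Conditions (L) and (R) are the inequalities on $S_2$ for $F$ and for its mirror image. So Proposition 3.3 applies.

Otherwise we may assume, after interchanging $u$ and $v$ if necessary, that $\Phi_1(\alpha_0,0)>0$. Then Proposition 3.3 applies by Lemmas 4.2 and 4.4.

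The statement about the Hausdorff distance follows from Example 4.1 and the inclusions $\mathcal O\subseteq\overline{\operatorname{convh}}(\mathcal C^{assoc})\subseteq\mathcal C^{sc}$. ∎

**Corollary 4.6.** *Let $\mathcal F$ be a family of bivariate copulas that contains $\operatorname{convh}(\mathcal O)$ and is contained in the closed convex hull of the quasi-concave copulas. Then*
$$\max_{C\in\mathcal C^{sc}}d_\infty(C,\mathcal F)=\tfrac32-\sqrt2.$$

*Proof.* Theorem 4.5 gives the upper bound. All elements of $\mathcal F$ satisfy (6), so Example 4.1 gives the lower bound. ∎

## 5. Conclusions

The closed convex hull of the associative copulas is a $Z$-set in $\mathcal C^{sc}$ [5], yet it comes within uniform distance $\frac32-\sqrt2$ of every Schur concave copula (Theorem 4.5). Šeliga's shuffle is therefore a farthest point. Neither the staircase inequalities of [5] nor any other necessary condition for membership in the hull can give a larger uniform separation.

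The worst-case error is the same whether one mixes four ordinal sums of copies of $W$, arbitrarily many associative copulas, or arbitrarily many quasi-concave copulas (Theorem 4.5 and Corollary 4.6). We do not know whether fewer than four summands suffice, and we have not described all copulas that attain the maximal distance.
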